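# Computer model calibration when the inputs may depend on the errors

Claude

*Autonomous unpublished manuscript*

**Summary.** The conservative and consistent set of Plumlee (2019) keeps its coverage even when the inputs depend arbitrarily on the observation errors. This paper asks how small a set with that property can be when the inputs are in fact independent of the errors. For normal errors the optimal radius has order $n^{-1/4}$. We find the smallest limiting probability of including each nearby suboptimal parameter, and attain it by adding one constraint to Plumlee's set. We also find the optimal rate for every error density proportional to $\exp(-|u|^\gamma)$ with $\gamma>1/2$. Plumlee's set has that rate exactly when $\gamma>3/2$. For Laplace errors and discrepancies of smoothness $s$ in $d$ dimensions the rate is $n^{-2s/(6s+d)}$, and it is attained by a new set that checks whether enough residuals lie near zero.

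*Keywords:* Confounding; Endogenous design; Frequentist; Model discrepancy; Permutation mixture; Uncertainty quantification

## 1. Introduction

Calibration uses noisy observations of a physical system to locate the parameter at which an inexact computer model comes closest to that system. Since Kennedy and O'Hagan (2001), it has been usual to allow for a discrepancy between the two. Tuo and Wu (2015) and Wong *et al.* (2017) developed large sample frequentist methods. Plumlee (2019) built a confidence set, CCS, that covers the best parameter at every sample size and eventually excludes every other parameter.

Plumlee's definition of coverage allows any generation of the inputs that does not depend on the errors. His proof never uses this proviso. It needs only that the sum of squared errors falls below its quantile, an event that does not involve the inputs. CCS thus remains valid if ambient conditions affect both an operator's settings and the instrument's reading, or even if someone sees all the errors before choosing the inputs. No instrumental variable or bound on the confounding is needed, only the marginal law of the errors. We call this property *unrestricted coverage*.

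It is natural to ask whether CCS is the smallest set with this property. We measure size on data whose inputs are independent of the errors, so that the answer is the price of protection that turns out to be unnecessary. There are two findings:

(a) *normal errors*; once its residuals are required to average nearly zero, CCS is asymptotically the most accurate set with unrestricted coverage, constants included;

(b) *peaked errors*; CCS can be improved by a power of $n$, and the best power depends on both the peak of the error density and the smoothness of the discrepancy.

The lower bounds apply to all sets with unrestricted coverage, and they hold at each fixed regular response.

Section 2 gives the setting. Section 3 constructs sets with unrestricted coverage and explains what limits them. Sections 4 and 5 establish findings (a) and (b). Section 6 discusses related work and Section 7 concludes. The longer proofs are in the appendices.

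## 2. Setting and notation

### 2.1. Data and coverage

We observe $(x_i,Y_i)$ for $i=1,\dots,n$, where $Y_i=y(x_i)+e_i$ and the inputs lie in a compact metric space $\mathbb X$. The errors are independent of one another with a known density $p$, and $P^n$ is their joint law. They have mean 0, variance $\sigma^2$ and finite $\tau^2=\operatorname{var}(e_i^2)$.

The computer model is $f_\theta$, $\theta\in\Theta$. All responses are bounded and measurable. They are compared through $l(g,h)=\int(g-h)^2\,d\mu$ for a finite measure $\mu$. Let $H$ be the reproducing kernel Hilbert space of a continuous kernel, with norm $\|\cdot\|$. For a given $\eta>0$, put
$$\mathcal Y(\theta)=\{z:\ \|z-f_\theta\|\le\eta,\ \ l(z,f_\theta)\le l(z,f_{\theta'})\text{ for all }\theta'\in\Theta\}.$$
These are the responses for which $\theta$ is best and has an admissible discrepancy. In Plumlee's notation this is $f_\theta+I(\theta)$, with the ball of discrepancies taken to be closed.

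*Definition 1.* A confidence set $S$ has unrestricted coverage if, for all $\theta$ and all $z\in\mathcal Y(\theta)$,
$$\mathbb P(\theta\in S)\ge1-\alpha$$
whenever $Y_i=z(x_i)+e_i$ and $(e_1,\dots,e_n)\sim P^n$, whatever the joint law of the inputs and the errors.

The level $\alpha\in(0,1)$ is fixed throughout.

### 2.2. Conditions under which size is measured

*Assumption 1.* The inputs are independent draws from a distribution $\nu$ and are independent of the errors. Also $B=\eta+\sup_\theta\|y-f_\theta\|$ is finite.

*Assumption 2.* The set $\Theta$ is a compact subset of a Euclidean space, and $y$ has a unique best parameter $\theta^*$, which is interior. The map $\theta\mapsto f_\theta-y\in H$ is continuous, and twice continuously differentiable near $\theta^*$. The Hessian $2A$ of $l(y,f_\theta)$ at $\theta^*$ is positive definite, $\|y-f_{\theta^*}\|<\eta$, and $d\mu/d\nu$ exists and is bounded.

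Neither assumption is needed for coverage. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Under assumption 2, let
$$w=A^{-1}\nabla f_{\theta^*}\frac{d\mu}{d\nu},\qquad \operatorname{rad}(S)=\sup_{\theta\in S}|\theta-\theta^*|,$$
with $\operatorname{rad}(\emptyset)=0$. Probabilities are outer probabilities where necessary. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3. Sets with unrestricted coverage

### 3.1. Residual sets

Let $R(z)$ be the vector of residuals $R_i=Y_i-z(x_i)$. For a fixed region $\mathcal A\subset\mathbb R^n$, say that $z$ is *accepted* if $R(z)\in\mathcal A$. The associated *residual set* consists of all $\theta$ for which some $z\in\mathcal Y(\theta)$ is accepted.

*Proposition 1.* If $P^n(\mathcal A)\ge1-\alpha$, then the residual set has unrestricted coverage.

*Proof.* At the true response the residual vector equals the error vector. □

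Let $q_n(\alpha)$ be the $(1-\alpha)$-quantile of $\sum e_i^2$. We study three residual sets:

(a) CCS, which requires $\sum R_i^2\le q_n(\alpha)$;

(b) the *centred set* $\mathrm{CCS}^\circ$, for normal errors, which requires
$$\sum R_i^2\le q_n\Big(\frac{n\alpha}{n+1}\Big),\qquad \Big|\sum R_i\Big|\le\sigma\sqrt n\,\Phi^{-1}\Big(1-\frac{\alpha}{2n+2}\Big);$$

(c) the *peak set* PS, defined in Section 5.

Proposition 1 covers the centred set by a union bound. Its extra constraint bounds a linear function of $z$, so the optimization that decides membership remains convex.

### 3.2. A converse

A general confidence set may use the pairing between inputs and residuals. Under unrestricted coverage, that pairing gives no extra evidence against any single response.

*Lemma 1.* Let $S$ have unrestricted coverage. Let the data, with any law, be defined jointly with a discrete random variable $W$ that determines a parameter $\theta_W$ and a response $z_W\in\mathcal Y(\theta_W)$. Let $Q_W$ be the law of $R(z_W)$ given $W$. Then $\mathbb P(\theta_W\notin S\mid W)$ is the power against $Q_W$ of some level $\alpha$ test of $P^n$. In particular,
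$$\mathbb P(\theta_W\in S\mid W)\ge1-\alpha-\{\mathrm{KL}(Q_W\,\|\,P^n)/2\}^{1/2}.$$

*Proof.* Fix $W$, and take a regular conditional law of the inputs given $R(z_W)=r$. Let $\phi(r)$ be the resulting probability that $\theta_W\notin S$. Then $\mathbb P(\theta_W\notin S\mid W)=\int\phi\,dQ_W$.

Now draw $e\sim P^n$, draw the inputs from the same conditional law at $r=e$, and set $Y_i=z_W(x_i)+e_i$. Definition 1 applies to this mechanism and gives $\int\phi\,dP^n\le\alpha$. The displayed bound follows from Pinsker's inequality. □

To use lemma 1 we need to know when a shuffled residual vector resembles pure error. Write $|h|_p^2=\int h^2/p$. The following lemma is proved in Appendix A.

*Lemma 2.* Let $Z_1,\dots,Z_n$ fall into independent blocks of size at most $k$, and let $R_i$ be a real function of $Z_i$. Suppose that $R_i$ has density $q_i$, and conditional density $q_i^*$ given all the other $Z_j$. Put
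$$\bar q=\frac1n\sum q_i,\qquad v_1=\frac1n\sum|q_i-p|_p^2,\qquad v_2=\max_i\mathbb E|q_i^*-q_i|_p^2 .$$
If $Q$ is the law of $(R_1,\dots,R_n)$ after an independent uniform permutation, then
$$\mathrm{KL}(Q\,\|\,P^n)\le n|\bar q-p|_p^2+(1+\log n)(v_1+v_2)+kv_2 .$$

## 4. Normal errors

This section compares sets by their probability of including a given parameter. The proofs are in Appendix B. For $0\le b\le\infty$, define
$$\Delta_b(\theta)=\inf\Big\{\|z-y\|_\nu:\ z\in\mathcal Y(\theta),\ \Big|\int(z-y)\,d\nu\Big|\le b\Big\},$$
with $\inf\emptyset=\infty$, and let
$$\pi_n(\Delta)=\Phi\{\Phi^{-1}(1-\alpha)-\sqrt n\,\Delta^2/\tau\}.$$
The first result requires no structure on $\Theta$.

*Theorem 1.* Under assumption 1, the following statements hold uniformly in $\theta\in\Theta$.

(a) $\mathbb P(\theta\in\mathrm{CCS})=\pi_n\{\Delta_\infty(\theta)\}+o(1)$.

(b) For normal errors, $\mathbb P(\theta\in\mathrm{CCS}^\circ)\le\pi_n\{\Delta_{n^{-1/3}}(\theta)\}+o(1)$.

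(c) For normal errors, every sequence of sets $S$ with unrestricted coverage satisfies
$$\mathbb P(\theta\in S)\ge\pi_n\{\Delta_0(\theta)\}-o(1).$$

The bounds in parts (b) and (c) differ only in a vanishing tolerance on the mean. In regular models they coincide.

*Theorem 2.* Suppose that the errors are normal, assumptions 1 and 2 hold, and $H$ is dense in $L^2(\nu)$. Let $\Gamma=\int ww^{\mathsf T}d\nu$ and $\Gamma_\circ=\operatorname{cov}_\nu(w)$, and suppose that $\Gamma_\circ$ is non-singular. For a fixed vector $u$, let $\theta_n=\theta^*+n^{-1/4}u$. Then every sequence of sets $S$ with unrestricted coverage satisfies
$$\liminf\mathbb P(\theta_n\in S)\ \ge\ \Phi\Big\{\Phi^{-1}(1-\alpha)-\frac{u^{\mathsf T}\Gamma_\circ^{-1}u}{\sqrt2\,\sigma^2}\Big\}\ =\ \lim\mathbb P(\theta_n\in\mathrm{CCS}^\circ).$$
The limit for CCS is the same expression with $\Gamma$ in place of $\Gamma_\circ$.

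One set, which does not use $\nu$, is therefore optimal for all such $y$, $\nu$ and $u$ at once. CCS itself is optimal for all $u$ if and only if $\int\nabla f_{\theta^*}\,d\mu=0$. For the test model $f_\theta(x)=\theta x$ of Plumlee (2019), with $\mu=\nu$ uniform on $[0,1]$, we have $w(x)=3x$, $\Gamma=3$ and $\Gamma_\circ=3/4$. Centring halves the scale of the set in that example.

In the proof of theorem 1(c), the mechanism produced by lemma 1 has independent and identically distributed pairs $(x_i,e_i)$. With normal errors, protection against ordinary confounding thus costs as much as protection against every kind of dependence.

A similar obstacle is present in designed experiments, for any set that ignores the order of the runs.

*Proposition 2.* Let the inputs be fixed and the errors normal. Let $S$ have unrestricted coverage and be invariant to permutations of the data pairs. Suppose that $z\in\mathcal Y(\theta)$, and that the numbers $a_i=\{z(x_i)-y(x_i)\}/\sigma$ lie in $[-1,1]$ and sum to 0. With $v=n^{-1}\sum a_i^2$,
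$$\mathbb P(\theta\in S)\ge1-\alpha-\{nv^2/2+v(1+\log n)\}^{1/2}.$$

## 5. Peaked errors

A wrong response blurs the distribution of the residuals. If $p$ has a sharp peak, the blurring is easier to see there than in the variance. This section works in the following setting, and its proofs are in Appendix C.

*Assumption 3.* The measures $\mu$ and $\nu$ are uniform on $\mathbb X=[0,1]^d$. The space $H$ is the Sobolev space of order $s>d/2$, with an equivalent norm. The vector $\nabla f_{\theta^*}(x)$ is not constant in $x$. The error density is $p(u)\propto\exp(-|u|^\gamma)$ with $\gamma>1/2$.

This covers the Matérn kernels, and all exponential power errors with finite Fisher information for location. Put $\zeta=1-d/(2s)$ and
$$\delta_n=\begin{cases}n^{-1/\{4-(3-2\gamma)\zeta\}},&1/2<\gamma<3/2,\\ (n\log n)^{-1/4},&\gamma=3/2,\\ n^{-1/4},&\gamma>3/2.\end{cases}$$
In all three cases,
$$n\delta_n^4\,V(\delta_n^\zeta)\asymp1,\qquad\text{where } V(t)=1+\int_t^1u^{2\gamma-4}\,du.\tag{1}$$

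For $\gamma\le3/2$ and $n\ge2$, define
$$\rho_t(u)=(t^2+u^2)^{\gamma/2-1},\qquad K(t)^2=\mathbb E\rho_t(e)^2,\qquad t_j=2^j\delta_n^\zeta,\qquad\alpha_j=\frac{\alpha}{(j+1)(j+2)} .$$
The peak set PS is the residual set that requires
$$\sum_{i=1}^n\rho_{t_j}(R_i)\ \ge\ n\,\mathbb E\rho_{t_j}(e)-K(t_j)\sqrt{n/\alpha_j}\qquad\text{for all }j\ge0.\tag{2}$$
It has unrestricted coverage by Chebyshev's inequality, a union bound and proposition 1.

*Theorem 3.* Suppose that assumptions 1–3 hold.

(a) If $\gamma\le3/2$, then $\operatorname{rad}(\mathrm{PS})=O_{\mathbb P}(\delta_n)$.

(b) For every $\gamma$, $\operatorname{rad}(\mathrm{CCS})$ is $O_{\mathbb P}(n^{-1/4})$ and is not $o_{\mathbb P}(n^{-1/4})$.

(c) For every $\beta>0$ there is a $c>0$ such that, for all sufficiently large $n$, every set $S$ with unrestricted coverage satisfies
$$\mathbb P\{\operatorname{rad}(S)\ge c\,\delta_n\}\ge1-\alpha-\beta .$$

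Hence $\delta_n$ is the optimal rate, and CCS attains it if and only if $\gamma>3/2$. Laplace errors give $\delta_n=n^{-2s/(6s+d)}$. The kernel in Plumlee's simulations has $s=2$ and $d=1$, for which this is $n^{-4/13}$.

The idea behind relation (1) is as follows. A perturbation with mean zero and size $\delta$ removes residuals from the peak. A statistic of resolution $t$ sees the loss with a signal-to-noise ratio of about $\{n\delta^4V(t)\}^{1/2}$, which favours small $t$. However, the ball of discrepancies contains many perturbations of that size. One of them, selected by looking at the data, restores the peak at all resolutions finer than $\delta^\zeta$. The proof of part (c) constructs such a selection, and shows that the residuals resemble $P^n$ even conditionally on which perturbation was selected.

## 6. Connections and contrasts with other work

### 6.1. Inputs that are independent of the errors

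For uniform $\mu=\nu$, the estimator of Tuo and Wu (2015) has asymptotic variance $\sigma^2\Gamma/n$. Donoho (1994) and Armstrong and Kolesár (2018) gave finite sample optimality theory for linear functionals at fixed designs. Beside the rate $n^{-1/2}$, the rate of CCS looks like a defect of its construction. Theorem 2 shows that, for normal errors, the rate is forced by the stronger guarantee that CCS provides. Kiviet (2013) treated endogenous regressors without instruments by using information on the degree of endogeneity. Here the identifying information is the marginal law of the errors.

### 6.2. Inverting a region for the errors

The principle behind proposition 1 is old. Versions appear in Beale (1960), in the approximation regions of Davies *et al.* (2009), in inferential models (Martin and Liu, 2013) and in repro samples (Xie and Wang, 2024). The contribution here is to determine which region is best under definition 1, and to show that no other construction does better.

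### 6.3. Adaptive confidence sets

Li (1989) found an $n^{-1/4}$ barrier for honest confidence balls for an entire mean vector. Closest to our question are Wang *et al.* (2026) and Ma *et al.* (2026), who determined the cost of guarding against unknown contamination and unknown missingness respectively. For Gaussian mean shift contamination with known variance, Wang *et al.* obtained the order $n^{-1/4}$ on clean data. That a small centred location mixture is visible mainly through its variance is also familiar from mixture estimation (Chen, 1995).

Those results concern different models. Theorem 2 gives an attained limiting probability in addition to a rate. In theorem 3 the nuisance function changes the exponent, and we know of no earlier counterpart.

### 6.4. Permutation mixtures

For blocks of size 1, Han and Niles-Weed (2024) proved bounds of the type in lemma 2 without the logarithm. We need dependence within blocks. Our proof uses the chain rule, in the manner of entropy proofs of finite de Finetti theorems (see Gavalakis *et al.* (2024)). The selection in Appendix C borrows the detailed balance idea of Markov chain Monte Carlo sampling (Hastings, 1970).

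## 7. Concluding remarks

Calibration with confidence and consistency does not require trust in how the inputs arose. When they are in fact independent of the errors, the cost of withholding that trust is given exactly by theorem 2 for normal errors, and up to constants by theorem 3 for exponential power errors.

The results rely on a known error law and a fixed $\eta$. We have not treated errors with infinite Fisher information, such as uniform errors. Constraint (2) is not convex, and we offer no efficient algorithm for PS. Finally, the mechanism behind theorem 3(c) makes different observations dependent. Whether peaked errors permit a faster rate when coverage is required only for independent and identically distributed pairs is left open.

## Appendix A: Proof of lemma 2 and two auxiliary results

### A.1. Proof of lemma 2

Reveal the permuted coordinates one at a time, and apply the chain rule for KL. By convexity, each term can only increase if we also condition on the indices already used and on their $Z_i$.

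Suppose that a set $U$ of $N$ indices remains. The next coordinate then has density $N^{-1}\sum_{i\in U}q_i^U$, where $q_i^U$ is the conditional density of $R_i$ given $(Z_j)_{j\notin U}$. Its divergence from $p$ is at most its squared $|\cdot|_p$-distance from $p$.

Given $U$, the differences $q_i^U-q_i$ have mean zero and are independent across blocks. By Jensen's inequality, their mean squared norms are at most $v_2$. The expected squared distance is therefore at most
$$\Big|\frac1N\sum_{i\in U}q_i-p\Big|_p^2+\frac{v_2}{N^2}\sum_{\text{blocks }D}\#(U\cap D)^2 .$$
Now average over $U$, a uniform subset of size $N$. The first term has mean at most $|\bar q-p|_p^2+v_1/N$. The sum over blocks has mean at most $N+kN^2/n$. Adding the bounds for $N=1,\dots,n$ gives the result. □

### A.2. A maximal inequality

Let $\mathcal B(r)=\{g\in H:\|g\|\le B,\ \|g\|_\nu\le r\}$. Every $z\in\mathcal Y(\theta)$ has $z-y\in\mathcal B(\infty)$. Let $\varrho(r)$ be the supremum of $|g(x)|$ over $g\in\mathcal B(r)$ and $x$ in the support of $\nu$. The ball $\mathcal B(\infty)$ is bounded and equicontinuous, so the Arzelà–Ascoli theorem gives $\varrho(r)\to0$ as $r\to0$.

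*Lemma 3.* Under assumption 1, suppose that $|F(e-a)-F(e-a')|\le L(e)|a-a'|$ whenever $|a|,|a'|\le\varrho(r)$. Put $X_i(g)=F\{e_i-g(x_i)\}-F(e_i)$. Then
$$\mathbb E\sup_{g\in\mathcal B(r)}\Big|\sum_i\{X_i(g)-\mathbb EX_i(g)\}\Big|\le6\varrho(r)\{n\,\mathbb EL(e)^2\}^{1/2}.$$

*Proof.* Symmetrization and contraction (Ledoux and Talagrand (1991), lemma 6.3 and theorem 4.12) bound the left-hand side by $4\,\mathbb E\sup_g|\sum\epsilon_iL(e_i)g(x_i)|$, where the $\epsilon_i$ are independent signs.

As in Mendelson (2002), give $H$ the Hilbert norm $(\|g\|^2/B^2+\|g\|_\nu^2/r^2)^{1/2}$. Its unit ball lies in $\mathcal B(r)$, so evaluation at $x_i$ has dual norm at most $\varrho(r)$. Its ball of radius $\sqrt2$ contains $\mathcal B(r)$. The Cauchy–Schwarz inequality and orthogonality of the signs give the claim with constant $4\sqrt2<6$. □

### A.3. Perturbing the best parameter

*Lemma 4.* Under assumption 2, if $\|g\|_\nu$ is sufficiently small then $y+g$ has a unique best parameter $\theta(g)$. This is a continuously differentiable function of $g\in L^2(\nu)$, and
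$$\theta(g)-\theta^*=\int gw\,d\nu+o(\|g\|_\nu).$$
If $\|g\|$ is also sufficiently small, then $y+g\in\mathcal Y\{\theta(g)\}$.

*Proof.* As $\|g\|_\nu\to0$, $l(y+g,f_\theta)\to l(y,f_\theta)$ uniformly in $\theta$. All minimizers therefore approach $\theta^*$, and so they solve $\int(y+g-f_\theta)\nabla f_\theta\,d\mu=0$. The left-hand side is continuously differentiable in $(\theta,g)$, with $\theta$-derivative $-A$ at $(\theta^*,0)$. The implicit function theorem gives uniqueness and the expansion. The last claim follows from $\|y-f_{\theta^*}\|<\eta$ and continuity. □

## Appendix B: Proofs for Section 4

### B.1. Proof of theorem 1, parts (a) and (b)

Let $\mathbb G_n(g)$ be $n^{-1/2}$ times the centred sum of $g(x_i)^2-2e_ig(x_i)$. CCS accepts $y+g$ exactly when
$$\sqrt n\,\|g\|_\nu^2+\mathbb G_n(g)\le D_n:=n^{-1/2}\Big\{q_n(\alpha)-\sum e_i^2\Big\}.$$
By the central limit theorem, $D_n$ converges in law to $N\{\tau\Phi^{-1}(1-\alpha),\tau^2\}$.

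Apply lemma 3 with $F(u)=u^2$ and $L(e)=2|e|+2\varrho(\infty)$. The supremum of $|\mathbb G_n|$ is $O_{\mathbb P}(1)$ over $\mathcal B(\infty)$ and $o_{\mathbb P}(1)$ over $\mathcal B(n^{-1/5})$. The first bound gives
$$\sup\{\|g\|_\nu:\ g\in\mathcal B(\infty),\ y+g\text{ accepted}\}=O_{\mathbb P}(n^{-1/4}).\tag{3}$$
The second then gives constants $\epsilon_n\to0$ such that, with probability tending to 1, for all $\theta$,
$$\sqrt n\,\Delta_\infty(\theta)^2<D_n-\epsilon_n\ \Longrightarrow\ \theta\in\mathrm{CCS}\ \Longrightarrow\ \sqrt n\,\Delta_\infty(\theta)^2\le D_n+\epsilon_n .$$
The distribution function of $D_n$ converges uniformly to a continuous limit, which proves part (a).

For $\mathrm{CCS}^\circ$, the change of quantile leaves the limit of $D_n$ unchanged. By lemma 3 with $F(u)=u$, the mean residual equals $-\int g\,d\nu+O_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal B(\infty)$. The constraint on the mean residual has order $(\log n/n)^{1/2}$. With probability tending to 1, every accepted $g$ thus has $|\int g\,d\nu|\le n^{-1/3}$. The second implication above now holds with $\Delta_{n^{-1/3}}$, which proves part (b). □

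### B.2. Proof of theorem 1, part (c)

Rescale so that $\sigma=1$. By passing to subsequences, it suffices to treat sequences $\theta_n$ for which $\sqrt n\,\Delta_0(\theta_n)^2$ has a limit. The claim is trivial if that limit is infinite. Otherwise choose $y+g_n\in\mathcal Y(\theta_n)$ with $\int g_n\,d\nu=0$ and
$$v:=\|g_n\|_\nu^2=\Delta_0(\theta_n)^2+o(n^{-1/2}).$$

The residuals $e_i-g_n(x_i)$ are independent with a common density $q$. Let $\tilde q$ be the $N(0,1+v)$ density. Let $m_j$ and $\tilde m_j$ be the $j$th moments of $-g_n(x)$ and of $N(0,v)$. These agree for $j\le2$. For $j\ge3$ we have $|m_j|\le v\varrho(\sqrt v)^{j-2}$ and $\tilde m_j^2/j!\le v^j$. Expansion in Hermite polynomials gives
$$|q-\tilde q|_p^2=\sum_{j\ge3}\frac{(m_j-\tilde m_j)^2}{j!}\le Cv^2\{\varrho(\sqrt v)^2+v^2\}=o(1/n).$$
Since $\tilde q\ge(1+v)^{-1/2}p$, it follows that $\mathrm{KL}(q\,\|\,\tilde q)=o(1/n)$. The residual vector is therefore within $o(1)$ of $N\{0,(1+v)I_n\}$ in total variation.

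By the Neyman–Pearson lemma, the most powerful level $\alpha$ test of $P^n$ against this normal law accepts with probability
$$\mathbb P\{(1+v)\chi_n^2\le q_n(\alpha)\}=\pi_n(\sqrt v)+o(1).$$
Lemma 1, with $W$ constant, completes the proof. □

### B.3. Proof of theorem 2

Here $\tau=\sqrt2\sigma^2$. By theorem 1, it suffices to show that $\sqrt n\,\Delta_b(\theta_n)^2$ tends to $u^{\mathsf T}\Gamma_\circ^{-1}u$ for $b=0$ and $b=n^{-1/3}$, and to $u^{\mathsf T}\Gamma^{-1}u$ for $b=\infty$.

For the lower limit, let $y+g_n\in\mathcal Y(\theta_n)$ with $\|g_n\|_\nu=O(n^{-1/4})$ and $|\int g_n\,d\nu|\le n^{-1/3}$. Put $w_\circ=w-\int w\,d\nu$. Lemma 4 gives $n^{1/4}\int g_nw_\circ\,d\nu\to u$. Multiplying by $u^{\mathsf T}\Gamma_\circ^{-1}$ and applying the Cauchy–Schwarz inequality gives
$$\liminf\sqrt n\,\|g_n\|_\nu^2\ge u^{\mathsf T}\Gamma_\circ^{-1}u.$$

For the upper limit, note that $G=\Gamma_\circ^{-1}w_\circ$ satisfies
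$$\int G\,d\nu=0,\qquad\int wG^{\mathsf T}d\nu=I,$$
and has $\int GG^{\mathsf T}d\nu=\Gamma_\circ^{-1}$. A dense linear subspace is dense in every closed affine subspace of finite codimension. We may therefore replace $G$ by an arbitrarily close vector of elements of $H$ that satisfies the two displayed equations.

The map $a\mapsto\theta(a^{\mathsf T}G)$ then has derivative $I$ at 0. The inverse function theorem gives $a_n=n^{-1/4}\{u+o(1)\}$ with $\theta(a_n^{\mathsf T}G)=\theta_n$, and lemma 4 gives $y+a_n^{\mathsf T}G\in\mathcal Y(\theta_n)$. Hence $\limsup\sqrt n\,\Delta_0(\theta_n)^2\le u^{\mathsf T}\Gamma_\circ^{-1}u$.

The case $b=\infty$ is the same with $w$ and $\Gamma$, and with no constraint on the mean. □

### B.4. Proof of proposition 2

Permuting the data at random does not change $S$. Apply lemma 2 to the residuals of $z$, with $k=1$ and $v_2=0$. We have $|q_i-p|_p^2=\exp(a_i^2)-1\le2a_i^2$, so $v_1\le2v$. The Hermite expansion gives
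$$|\bar q-p|_p^2=\sum_{j\ge2}\frac1{j!}\Big(\frac1n\sum_ia_i^j\Big)^2\le v^2 .$$
Lemma 1 gives the result. □

## Appendix C: Proof of theorem 3

### C.1. Part (a)

The Sobolev interpolation inequality $\sup|g|\le C\|g\|_\nu^\zeta\|g\|^{1-\zeta}$ gives $\varrho(r)\le C_0r^\zeta$. Define $r_j$ by $C_0r_j^\zeta=t_j/2$, so that $r_j\asymp2^{j/\zeta}\delta_n$. For $j\ge1$, call $\mathcal B(r_j)\setminus\mathcal B(r_{j-1})$ the $j$th shell. Since $\mathcal B(\infty)$ is bounded in $L^2(\nu)$, every non-empty shell has $t_j\le\bar t$ for a constant $\bar t$.

We first show that
$$\mathbb E\rho_t(e)-\mathbb E\rho_t(e-a)\ge c\,a^2K(t)^2\qquad\text{for }t\le\bar t,\ |a|\le t/2.\tag{4}$$
Writing $\rho_t$ as a mixture of indicators of intervals $[-b,b]$, the left-hand side equals
$$\int_0^\infty\{-\rho_t'(b)\}\int_0^{|a|}\{p(b-u)-p(b+u)\}\,du\,db .$$
Both factors are non-negative. For $t\le b\le2\bar t$, the first is at least $cb^{\gamma-3}$ and the inner integral is at least $ca^2b^{\gamma-1}$. Splitting the integral that defines $K(t)^2$ at $t$ and $2\bar t$ shows that $K(t)^2\asymp\int_t^{2\bar t}b^{2\gamma-4}db$. This proves inequality (4), and also shows that $K(t_0)^2\asymp V(t_0)$.

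Next, $|\rho_t'|\le\rho_t/t$. Lemma 3 therefore applies on $\mathcal B(r_j)$ with $F=\rho_{t_j}$ and $L=2\rho_{t_j}/t_j$. Let $M_j$ be the supremum over $\mathcal B(r_j)$ of the absolute centred sum of $\rho_{t_j}\{e_i-g(x_i)\}$, divided by $\sqrt nK(t_j)$. Lemma 3, together with the variance of the sum at $g=0$, gives $\mathbb EM_j\le7$.

If $y+g$ is accepted for some $g$ in shell $j$, then inequalities (2) and (4) give
$$c\sqrt n\,r_{j-1}^2K(t_j)\le\alpha_j^{-1/2}+M_j .$$
Since $\rho_{2t}\ge2^{\gamma-2}\rho_t$, relation (1) shows that the left-hand side is at least
$$c\,2^{j(2/\zeta+\gamma-2)}\ge c\,2^{j/2}.$$
Also $\alpha_j^{-1/2}=O(j)$. For every sufficiently large fixed $J$, Markov's inequality and a union bound now show that the probability of an acceptance in any shell $j>J$ is at most $C2^{-J/2}$. Outside that event, lemma 4 gives $\operatorname{rad}(\mathrm{PS})\le Cr_J$ for large $n$. □

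### C.2. Part (b)

The upper bound follows from result (3) and lemma 4. For the other claim, choose $g\in H$ with $\int gw\,d\nu\ne0$ and put $\theta_n=\theta(n^{-1/4}g)$. Then $|\theta_n-\theta^*|\asymp n^{-1/4}$ and $\Delta_\infty(\theta_n)=O(n^{-1/4})$. By theorem 1(a), $\mathbb P(\theta_n\in\mathrm{CCS})$ stays bounded away from 0. □

### C.3. Part (c)

Fix a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$, and $n$ is sufficiently large.

*Step 1: a family of responses.* Some coordinate $w_1$ of $w$ is continuous and not constant. Choose disjoint congruent cubes $U^+$ and $U^-$ in $\mathbb X$, each of volume at most $1/4$, with $\inf_{U^+}w_1>\sup_{U^-}w_1$. Divide each into $m$ congruent cubes of side $h\asymp\delta_n^{1/s}$. Let block $j$ be the union of the $j$th small cube of $U^+$ and the $j$th small cube of $U^-$.

Fix a non-zero smooth function with values in $[0,1]$ and support in the open unit cube. Let $\psi_j$ be its rescaled copy on the first cube of block $j$ minus its rescaled copy on the second. For $\omega\in\{0,1\}^m$, put
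$$g_\omega=\varepsilon\delta_n\sum_j\omega_j\psi_j .$$
Scaling, with interpolation between integer orders, gives $\|g_\omega\|\le C\varepsilon\delta_nh^{-s}\le C\varepsilon$. By lemma 4, $y+g_\omega\in\mathcal Y\{\theta(g_\omega)\}$, and
$$|\theta(g_\omega)-\theta^*|\ge c\,\varepsilon\delta_n\qquad\text{whenever }\sum_j\omega_j\ge m/3.\tag{5}$$

Put $t=\delta_n^\zeta$ and $k=n/m\asymp n\delta_n^2/t^2$. Then $\delta_n/t\to0$. Also $k$ grows at least as a positive power of $n$, because $4-(3-2\gamma)\zeta>2$.

Label each observation by the block containing its input, or as lying in no block. The number $k_j$ of observations in block $j$ has mean at most $k/2$. By Chernoff's bound, $\max_jk_j\le k$ with probability tending to 1. Steps 2–4 are conditional on labels with this property. For other labels set $\omega=0$.

*Step 2: selecting $\omega$ from the data.* Let $Z=(x,e)$, with $x$ uniform on block $j$ and $e\sim p$ independent of $x$. The shift $a=\varepsilon\delta_n\psi_j(x)$ has a symmetric law that does not depend on $j$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define
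$$T(Z)=\chi\Big(\frac{e-a/2}{t}\Big)\frac{p(e-a)-p(e)}{2p(e)} .$$
The product $T(Z)p(e)$ is odd in $e-a/2$, so $\mathbb ET=0$. The function $T$ vanishes for $|e|>3t$, and $\sup|T|\to0$. Using $\gamma>1/2$, then $t^{2\gamma-3}\le CV(t)$ and relation (1),
$$\mathbb ET^2\le C\varepsilon^2\delta_n^2\int_{-4t}^{4t}p'(u)^2du\le C\varepsilon^2\delta_n^2t^{2\gamma-1}\le C\varepsilon^2/k.\tag{6}$$

Take $\varepsilon$ so small that $k\,\mathbb ET^2\le1/32$. For each non-empty block, choose $\Lambda_j\in[2,4]$ with
$$\Lambda_j\{\mathbb E(1-\Lambda_j^2T^2)^{1/2}\}^{k_j-1}=2 .$$
A solution exists because the left-hand side is continuous in $\Lambda_j$, is at most 2 at $\Lambda_j=2$, and is at least $4(1-16k\,\mathbb ET^2)\ge2$ at $\Lambda_j=4$.

For observation $i$ in block $j$, put $Z_i=(x_i,e_i)$ and $\xi_i=\arcsin\{\Lambda_jT(Z_i)\}$. Given the data, draw the $\omega_j$ independently with
$$\mathbb P(\omega_j=1\mid\text{data})=\frac12+\frac14\sin\Big(\sum_{i\text{ in block }j}\xi_i\Big).$$
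This does not alter the law of the data. Since $\mathbb E\sin\xi_i=0$, the expectation of $\exp(\mathrm i\xi_i)$ is the real number $\mathbb E(1-\Lambda_j^2T^2)^{1/2}$. It follows that, given only the labels, the $\omega_j$ are independent fair bits. It also follows that
$$\mathbb P(\omega_j=1\mid Z_i)=\{1+T(Z_i)\}/2\qquad\text{for }i\text{ in block }j.\tag{7}$$

*Step 3: the selection creates little dependence.* Condition also on $\omega$. The blocks remain independent. Relative to their original product law, the $Z_i$ of block $j$ have joint density $1\pm\frac12\sin(\sum\xi_i)$, with the plus sign when $\omega_j=1$. By equation (7), each has marginal density $1\pm T$.

The joint density is at least $1/2$ and is $1/2$-Lipschitz in $\xi_i$. The conditional density of $Z_i$ given the others therefore differs from 1 by at most
$$|\xi_i|+\mathbb E|\xi_i|\le C\{|T(Z_i)|+(\mathbb ET^2)^{1/2}\},\tag{8}$$
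where the expectations are under the original law.

The residual of $y+g_\omega$ in block $j$ is $e-\omega_ja$. For $b\in\{0,1\}$, a signed density $\varphi$ for $Z$ induces the signed density
$$\mathcal M_b\varphi(r)=\mathbb E_x\{\varphi(x,r+ba)\,p(r+ba)\}$$
for $e-ba$. Jensen's inequality gives
$$|\mathcal M_b\varphi|_p^2\le\mathbb E\{\varphi(Z)^2p(e)/p(e-ba)\}.$$
The ratio $p(e)/p(e-ba)$ is bounded on the support of $T$, and its expectation is bounded uniformly for $|a|\le1$. By inequality (6), every $\varphi$ that is bounded in absolute value by the right-hand side of inequality (8) thus has $|\mathcal M_b\varphi|_p^2\le C\varepsilon^2/k$.

In the notation of lemma 2, both $q_i^*$ and $q_i$ are within this squared distance of $\mathcal M_{\omega_j}1$. Observations in no block are independent singletons with residual density $p$. Hence
$$v_2\le C\varepsilon^2/k.\tag{9}$$

*Step 4: the selection restores the peak.* A residual in block $j$ has density $q^{(\omega_j)}$, where
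$$q^{(0)}=\mathcal M_0(1-T),\qquad q^{(1)}=\mathcal M_1(1+T).$$
Let $q$ be the average of these two densities. Since $T$ depends on $x$ only through $a$, we may write $F_a(e)=p(e)(1+T)/2$, and then
$$q(r)-p(r)=\mathbb E_a\{F_a(r+a)-F_a(r)\}.$$
Define the net flow
$$J_a(u)=F_a(u+a/2)-F_{-a}(u-a/2)=\tfrac12\{1-\chi(u/t)\}\{p(u+a/2)-p(u-a/2)\}.$$
Symmetry of the law of $a$ gives
$$q(r)-p(r)=\tfrac12\,\mathbb E_a\{J_a(r+a/2)-J_a(r-a/2)\}.$$

This vanishes for $|r|<t/2$. For $t/2\le|r|\le1$, the mean value theorem bounds it in absolute value by $C\varepsilon^2\delta_n^2|r|^{\gamma-2}$. For $|r|>1$, the corresponding bound is $C\varepsilon^2\delta_n^2\sup_{|u-r|\le1/2}|p''(u)|$, and the square of this supremum is integrable against $1/p(r)$. Relation (1) now gives
$$|q-p|_p^2\le C\varepsilon^4\delta_n^4V(t)\le C\varepsilon^4/n .$$

Since $q^{(0)}-p=-\mathcal M_0T$ and $k\le n$, step 3 yields
$$|q^{(1)}-q|_p^2=|q^{(0)}-q|_p^2\le C\varepsilon^2/k,\qquad v_1\le C\varepsilon^2/k.\tag{10}$$
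Finally, $\bar q-p=n^{-1}\sum_jk_j(q^{(\omega_j)}-p)$. Averaging over the independent fair bits, and using $\sum_jk_j^2\le kn$, gives
$$\mathbb E_\omega|\bar q-p|_p^2\le|q-p|_p^2+\frac{C\varepsilon^2}{kn^2}\sum_jk_j^2\le C\varepsilon^2/n.\tag{11}$$

*Step 5: conclusion.* Let $W=(k_1,\dots,k_m,\omega)$. The joint law of the data and $\omega$ is invariant to permutations of the observations. Given $W$, the residual vector $R(y+g_\omega)$ is therefore a uniform shuffle of the vector studied in steps 3 and 4. Lemma 2 and bounds (9)–(11) give, whenever $\max_jk_j\le k$,
$$\mathbb E_\omega\,\mathrm{KL}(Q_W\,\|\,P^n)\le C\varepsilon^2\{1+(1+\log n)/k\}\le C\varepsilon^2 .$$
Lemma 1 and Jensen's inequality give
$$\mathbb P\{\theta(g_\omega)\in S\}\ge1-\alpha-C\varepsilon-o(1),$$
uniformly in $S$. Since $\sum_j\omega_j\ge m/3$ with probability tending to 1, inequality (5) gives
$$\mathbb P\{\operatorname{rad}(S)\ge c\,\varepsilon\delta_n\}\ge1-\alpha-C\varepsilon-o(1).$$
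Choosing $\varepsilon$ with $C\varepsilon<\beta$ completes the proof. □
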